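# Temporal Weighting Is Minimax for Weak Gaussian Factors under Convex Restrictions on Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporally weighted principal component analysis (PCA) can recover factors that are too weak for ordinary PCA. We ask whether any other method can do better when the noise has unknown dynamics of its own. We study Gaussian factor models with a fixed number of factors. The noise covariance is bounded and need not be separable. It is otherwise restricted only through a symmetric convex set that contains its serial cross-covariances. For every such set, we characterize the minimax risk for the loading space by a convex program that trades the bias of a temporal weight against its variance. The characterization holds up to constants when the covariance of the factor path has norm at most of the order of the number of units. It holds with asymptotic constant one when that norm is bounded, the noise is stationary with short memory, and the risk vanishes as the panel grows. In that regime, a feasible confidence ball comes arbitrarily close to the optimal radius. As applications, we find how much factor persistence is needed to offset a lack of strength. We also show that, under time-reversible noise, factors of bounded strength can be estimated consistently exactly when they have enough lead-lag structure.

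## 1 Introduction

A panel of $N$ units observed over $T$ periods follows an approximate factor model if its data matrix can be written as
$$X=LF^\top+E. \tag{1}$$
The loadings $L\in\mathbb R^{N\times r}$ and factors $F\in\mathbb R^{T\times r}$ are unobserved, and the noise $E$ may be correlated across both units and periods (Chamberlain and Rothschild, 1983). PCA recovers the column space of $L$ when the factors dominate the noise. In general it fails when they do not (Onatski, 2012).

Lyu and Yuan (2025) showed that this failure is often a bias that can be removed. They replace $XX^\top$ by $XQX^\top$ for a temporal weight $Q$, and bound the resulting error by a bias term and a variance term. If the noise is serially uncorrelated, a weight with zero diagonal has no bias, and even a factor of vanishing strength can be recovered.

Their bound concerns one estimator with a given weight. It does not identify the best weight, and it does not say whether weighting is the right approach at all. When every weight fails, could a likelihood method or some other procedure succeed? The question matters most when the idiosyncratic series have their own dynamics, which differ across units. It is then unclear even which weak factors can be estimated. Two examples show the difficulty.

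**Example 1.1 (Persistent Factor).** A factor has strength $\lambda\le1$ and autocorrelations $\phi^k$. The noise is stationary, and its lag-$k$ autocovariance matrix is only known to have norm at most $\rho^k$, where $\rho<\phi$. Short lags are badly biased, and long lags carry little signal. We shall see that, as $T/N\to\infty$, the best possible error is of order
$$\lambda^{-2}(N/T)^{(1-\log\phi/\log\rho)/2}\wedge1 .$$

**Example 1.2 (Lead-Lag Factors).** The noise is an unknown cross-sectional mixture of independent series, each with an arbitrary temporal covariance. The panel loads on a white noise and on its first lag, each with strength $\lambda\to0$. No lag is free of noise. Nevertheless, skew-symmetric weights have no bias, and they give squared error $(4+o(1))N/(\lambda^4T)$ when $N\to\infty$ and this quantity tends to zero.

Both examples are instances of one principle. Suppose that the serial cross-covariances of the noise are known only to lie in a symmetric convex set. Then the best weighting, chosen to balance worst-case bias against variance, is as good as any estimator. Theorems 1 and 2 give the precise conditions, and Section 3 returns to the examples.

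Most work on weak factors analyzes particular estimators. Bai and Ng (2023), Choi and Yuan (2024) and Fan, Yan and Zheng (2024) study PCA with diverging factor strength. Ammon, Hartl and Tschernig (2026) consider factors with long memory. Lam, Yao and Bathia (2011), Li, Wang and Yao (2017) and Zhao and Chen (2026) use autocovariances under serially uncorrelated noise. Qiao et al. (2025) allow separable serial dependence when the strength grows polynomially in $N$. Hong et al. (2023) find the best diagonal weight for independent heteroskedastic observations.

Minimax lower bounds for related problems appear in Cai, Ma and Wu (2013), Zhu (2019) and Zhang, Cai and Wu (2022). They are built from independent noise, and so do not measure the cost of unknown serial dependence. To our knowledge, the minimax rate in Example 1.1 was not known.

Our approach draws on two classical ideas. Donoho (1994) showed that affine estimators of a linear functional are nearly minimax over convex sets, and Armstrong and Kolesár (2021) used this to weight approximately valid moment conditions. Pinsker (1980) showed that linear estimators can become exactly minimax in high dimensions. Neither result applies directly here. The model is a nonlinear covariance model, the nuisance parameter is an $NT\times NT$ matrix, and the estimator is spectral. The main step is to turn the optimality condition for the best weight into an admissible noise covariance under which estimating the loadings becomes a Gaussian regression problem.

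The paper makes three contributions.

- *Optimality.* For Gaussian panels with fixed $r$, one convex program gives the minimax rate when the factors are at most strong (Theorem 1). It gives the exact asymptotic risk for weak factors in short-memory noise, whenever that risk vanishes (Theorem 2).
- *Limits of weak factor analysis.* We obtain necessary and sufficient conditions for consistency under decaying, time-reversible and unrestricted serial dependence. In the first two cases we also find explicit minimax constants (Corollaries 1–3).
- *Inference.* We construct a feasible confidence ball whose coverage requires no assumption on the factors. Under the conditions of Theorem 2, its radius is asymptotically optimal up to an arbitrarily small tolerance, even if the weight is selected from the data (Theorem 3).

Section 2 presents the estimator and the minimax theorems. Section 3 treats the examples, and Section 4 treats adaptivity and inference. All proofs are in the Supplementary Material.

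**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma_r$ for the $r$th singular value. We set $\langle A,B\rangle=\operatorname{tr}(AB^\top)$ and $\operatorname{sym}A=(A+A^\top)/2$. The operator $\operatorname{vec}$ stacks columns.

A *block matrix* $\mathbf K=(K_{ij})$ has $T\times T$ blocks. For vectors $a,b$ we put
$$\mathbf K[a,b]=\sum_{i,j}a_ib_jK_{ij},\qquad \operatorname{PTr}\mathbf K=(\operatorname{tr}K_{ij})_{i,j}.$$
An ordinary matrix $A$ that multiplies a block matrix stands for $A\otimes I_T$. Thus $(A\mathbf KB)[a,b]=\mathbf K[A^\top a,Bb]$ and $\operatorname{PTr}(A\mathbf KB)=A(\operatorname{PTr}\mathbf K)B$.

The rank $r$ is fixed and known. Outside the examples, the constants $c,C>0$ depend only on $r$.

## 2 Optimal Weights and Subspace Estimation

We absorb the strength of the factors into their covariance. A single factor of strength $\lambda$ then has covariance $\lambda^2$ times its autocorrelation matrix.

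**Assumption 1.** The loadings satisfy $\sigma_r(L)\ge1$. The factors are independent of $E$, and $\operatorname{vec}F\sim\mathcal N(0,\Gamma)$ with $\operatorname{PTr}\Gamma$ positive definite.

Let $\mathcal K\subset\mathbb R^{T\times T}$ be a closed convex set that contains all multiples of $I_T$ and satisfies $\mathcal K=-\mathcal K=\mathcal K^\top$. It describes what is known about the serial dependence of the noise.

**Assumption 2.** The noise satisfies $\operatorname{vec}E^\top\sim\mathcal N(0,\Sigma)$, where $\|\Sigma\|\le1$ and $\Sigma[a,b]\in\mathcal K$ for all unit vectors $a,b\in\mathbb R^N$.

Here $\Sigma[a,b]$ is the cross-covariance of the two time series $E^\top a$ and $E^\top b$. Taking $\mathcal K$ to be the diagonal matrices gives serially uncorrelated noise, and banded matrices give finitely dependent noise. Taking $\mathcal K=\mathbb R^{T\times T}$ imposes nothing beyond boundedness.

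Let $\mathcal P$ be the set of pairs $(L,\Sigma)$ allowed by the two assumptions. Let $P=UU^\top$ be the projection onto the column space of $L$, and let $P_\perp=I-P$. For an $N\times r$ matrix $\hat U$ with orthonormal columns, define the loss and the minimax risk by
$$d(\hat U,L)=\|P_\perp\hat U\|_F=2^{-1/2}\|\hat U\hat U^\top-P\|_F,\qquad \mathfrak R=\inf_{\hat U}\sup_{\mathcal P}\mathbb E\,d(\hat U,L)^2 .$$
The infimum is over all estimators, including those that know $\Gamma$. All $O_p$ and $o_p$ statements are uniform over $\mathcal P$.

Different factors may call for different weights. We therefore use a block weight $\mathbf Q=(Q_{kj})_{k,j\le r}$, whose blocks need not be symmetric. For $Y\in\mathbb R^{T\times r}$, let $\mathbf Q(Y)\in\mathbb R^{T\times r}$ have columns $\sum_jQ_{kj}y_j$. For $V\in\mathbb R^{N\times r}$, put
$$Z(V)=\mathbf Q(X^\top V).$$
The columns of $XZ(V)$ are $\sum_jXQ_{kj}X^\top v_j$. When $r=1$, this is one step of the power method for weighted PCA.

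The worst-case bias of this step is measured by
$$h(\mathbf Q)=\max_{\mathbf K\in\mathcal K_r}\|\operatorname{PTr}(\mathbf Q\mathbf K^\top)\|_F,$$
where
$$\mathcal K_r=\big\{\mathbf K\in\mathbb R^{rT\times rT}:\ \|\mathbf K\|\le\tfrac12,\ \ \mathbf K[a,b]\in\mathcal K\text{ whenever }\|a\|,\|b\|\le1\big\}.$$
Put $D=I+\Gamma$. The central quantity of this paper is
$$\varepsilon^2=\min\Big\{h(\mathbf Q)^2+N\operatorname{tr}(\mathbf QD\mathbf Q^\top):\ \operatorname{PTr}(\mathbf Q\Gamma)=I_r\Big\}. \tag{2}$$
The objective is squared bias plus variance, and the constraint normalizes the signal. The weight $(\operatorname{PTr}\Gamma)^{-1}\otimes I_T$ is feasible and the objective is strongly convex, so there is a unique minimizer $\mathbf Q_*$.

To describe the estimator, write
$$\nu=h(\mathbf Q)+\sqrt N\|\mathbf Q\|_F+N\|\mathbf Q\|,\qquad s(V)^2=h(\mathbf Q)^2+N\|Z(V)\|_F^2 .$$

**Algorithm 1 (Two-Step Weighted PCA).** The inputs are $X$, a weight $\mathbf Q\ne0$ and a tolerance $\delta\in(0,1)$.

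1. Put $\mathbf Y=\mathbf Q(I_r\otimes X^\top)$ and $G=\nu^2I+N\mathbf Y^\top\mathbf Y$. Let $\tilde Q$ be the sum of the $r$ diagonal blocks of the $rT\times rT$ matrix $\mathbf YG^{-1}\mathbf Y^\top$. Let $\tilde U$ hold the leading $r$ eigenvectors of $X\tilde QX^\top$.
2. Over $V=\tilde UO$ with $O\in\mathbb R^{r\times r}$ and $\|O\|\le1$, compute
$$\hat\varepsilon=\min_V\frac{(1+\delta)s(V)+\delta\nu}{\sigma_r(XZ(V))}.$$
With $Z=Z(V)$ at a minimizer, let $\hat U$ hold the leading $r$ eigenvectors of $XZZ^\top X^\top$.

Both steps are temporally weighted PCA. The weight $ZZ^\top$ is a feasible counterpart of the ideal weight $FF^\top$ discussed by Lyu and Yuan (2025). It uses estimated factors that have been filtered through $\mathbf Q$.

### 2.1 The Minimax Rate

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $N\ge N_0$, where $N_0$ depends only on $r$. Then, for all $T$, $\Gamma$ and $\mathcal K$,*
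$$c\,(\varepsilon^2\wedge1)\ \le\ \mathfrak R\ \le\ C\Big(1+\frac{\|\Gamma\|}{N}\Big)(\varepsilon^2\wedge1).$$
*The estimator $\tilde U$ with weight $\mathbf Q_*$ satisfies the upper bound.*

For factors with bounded spectral density, the condition $\|\Gamma\|=O(N)$ covers every strength up to that of pervasive factors. Under this condition, uniformly consistent estimation is possible if and only if $\varepsilon\to0$. So if no weighting is consistent, no estimator is. The theorem needs neither stationarity nor incoherence, and the factors may have very different strengths.

Some condition on $\Gamma$ is needed when $r\ge2$. If all factors are independent multiples of one very long vector, then $\varepsilon$ is small although $F$ has rank one.

### 2.2 The Exact Minimax Risk

We next consider sequences of models in which the factors are weak but can be estimated:
$$N\to\infty,\qquad \|\Gamma\|=O(1),\qquad \varepsilon\to0. \tag{3}$$

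**Theorem 2.** *Suppose that Assumptions 1 and 2 and condition (3) hold, together with one of the following.*

- *(a) The noise is stationary with short memory. That is, for a fixed summable sequence $(a_k)$, every $K\in\mathcal K$ is Toeplitz and has $|K_{st}|\le a_{|s-t|}$ for $s\ne t$.*
- *(b) $N\|\mathbf Q_*\|=o(\varepsilon)$.*

*Then*
$$\mathfrak R=(1+o(1))\,\varepsilon^2 .$$
*Moreover, $\inf_{\hat U}\sup_{\mathcal P}\mathbb P\{d(\hat U,L)\ge(1-\eta)\varepsilon\}\to1$ for every $\eta>0$.*

The constant is approached by Algorithm 1, and the weight need not solve (2) exactly. Call a sequence of weights *asymptotically optimal* if
$$\operatorname{PTr}(\mathbf Q\Gamma)\to I_r,\quad h(\mathbf Q)^2+N\operatorname{tr}(\mathbf QD\mathbf Q^\top)\le(1+o(1))\varepsilon^2,\quad N\|\mathbf Q\|\le(1+o(1))\varepsilon. \tag{4}$$
Under (3), Lemma 1 below shows that $\mathbf Q_*$ is such a sequence. Theorem 3 shows that any such weight gives $d(\hat U,L)\le(1+4\delta+o_p(1))\varepsilon$. For one factor and a symmetric weight, the original estimator of Lyu and Yuan needs no modification.

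**Proposition 1.** *Suppose that Assumptions 1 and 2 and condition (3) hold, that $r=1$, and that $Q$ is symmetric and asymptotically optimal. Then the leading eigenvector $\hat u$ of $XQX^\top$ satisfies $d(\hat u,L)\le(1+o_p(1))\varepsilon$.*

**Remark 1.** The noise in our lower bound is close to isotropic, but in general it is neither separable nor sparse across units. Additional structure of those kinds may permit a smaller risk. We also do not determine the exact constant when $\varepsilon$ stays away from zero.

## 3 Examples

Throughout this section, Assumptions 1 and 2 hold and $N\to\infty$.

**Persistent Factor.** Let $r=1$ and $\Gamma_{st}=\lambda^2\gamma_{|s-t|}$. Let $\mathcal K$ consist of all Toeplitz matrices with $|K_{st}|\le a_{|s-t|}$ for $s\ne t$. In other words, the noise is stationary and its lag-$k$ autocovariance matrix has operator norm at most $a_k$.

**Corollary 1.** *Suppose that $T/N\to\infty$.*

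*(i) Let $\gamma_k=\phi^k$ and $a_k=\rho^k$ with fixed $\phi,\rho\in(0,1)$, and let $\lambda\le1$. If $\phi\le\rho$, then $\mathfrak R\asymp1$. If $\phi>\rho$, then*
$$\mathfrak R\asymp\lambda^{-4}(N/T)^{1-\log\phi/\log\rho}\wedge1 .$$

*(ii) Let $\gamma_k=(1+k)^{-\alpha}$ and $a_k=A(1+k)^{-\beta}$ with fixed $A>0$ and $1<\alpha<\beta$, and let $\lambda\to0$. Define $m$ by*
$$m^{2\beta-1}=\frac{2(\beta-\alpha)A^2}{(\alpha+\beta-1)(2\beta-1)}\cdot\frac TN .$$
*If $\lambda^2m^{\beta-\alpha}\to\infty$, then*
$$\mathfrak R\sim\frac{2\alpha-1}{2\beta-1}\cdot\frac{A^2}{\lambda^4m^{2(\beta-\alpha)}} .$$
*After rescaling, the symmetric Toeplitz weight with lag-$k$ entry $\{(1+k)^{-\alpha}-m^{\beta-\alpha}(1+k)^{-\beta}\}_+$ is asymptotically optimal.*

Thus persistence can replace strength, at a rate determined by the two decay profiles. The optimal weight in (ii) discards all lags below about $m$.

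When $\lambda\to0$, a bounded number of lags does not suffice. To see this, let $\Gamma_0$ be $\Gamma$ truncated at a fixed lag, and let $L=u$ be a unit vector. The covariance $\Sigma=I/2-uu^\top\otimes\Gamma_0$ is eventually admissible. It makes $\mathbb E\,XQX^\top$ a multiple of the identity for every deterministic $Q$ supported on those lags.

**Lead-Lag Factors.** Let $\mathcal K$ be the set of symmetric matrices, and call the resulting noise *time-reversible*. This class contains every separable covariance of norm at most one, as well as the mixtures in Example 1.2. Let $\Gamma^a$ be obtained from $\Gamma$ by replacing each block with its skew-symmetric part, and put
$$\mathcal I=\operatorname{PTr}(\Gamma^a\Gamma^{a\top}).$$
This $r\times r$ matrix measures the lead-lag structure of the factors.

**Corollary 2.** *Suppose that $\|\Gamma\|=O(1)$. Then $\mathfrak R\to0$ if and only if $\sigma_r(\mathcal I)/N\to\infty$. If this holds and $\|\Gamma\|\to0$, then*
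$$\mathfrak R\sim N\operatorname{tr}(\mathcal I^{-1}).$$

In Example 1.2, $\mathcal I=\tfrac12\lambda^4(T-1)I_2$, which gives the constant stated there. Nolte et al. (2006) observed that antisymmetrized cross-covariances are unaffected by mixtures of independent sources. Corollary 2 shows that, over the time-reversible class and for factors of vanishing strength, they carry all the usable information to first order.

Here the restriction to symmetric deterministic weights in Lyu and Yuan (2025) does lose generality. If $L$ is orthonormal and $r\|\Gamma\|\le1/2$, then $\Sigma=I/2-L(\Gamma-\Gamma^a)L^\top$ is admissible. It makes $\mathbb E\,XQX^\top$ a multiple of the identity for every such weight.

**Unrestricted Serial Dependence.** Finally, let $\mathcal K=\mathbb R^{T\times T}$.

**Corollary 3.** *Let $r=1$ and $\|\Gamma\|=O(N)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Gamma$, padded with zeros. Then $\mathfrak R\to0$ if and only if*
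$$\bar\mu:=\frac1N\sum_{j=1}^N\mu_j\to\infty .$$

For a factor with bounded spectral density, this forces $\lambda\to\infty$. The barrier that Onatski (2012) found for PCA then applies to every estimator. Long memory removes it: if $N\le T$ and $\mu_j\asymp\lambda^2(T/j)^\vartheta$ with $0<\vartheta<1$, the condition becomes $\lambda^2(T/N)^\vartheta\to\infty$.

## 4 Adaptivity and Inference

The set $\mathcal K$ and the noise bound are identifying assumptions, which the user must supply. The factor covariance $\Gamma$ need not be known. Given a finite collection $\mathscr Q$ of nonzero weights, run Algorithm 1 with each and keep the output with the smallest $\hat\varepsilon$. Report $\hat U$ together with the radius
$$\hat R=\hat\varepsilon+\hat\varepsilon^2/\delta^3 .$$

**Theorem 3.** *Suppose that Assumption 2 holds and that $0<\delta\le\delta_0$, where $\delta_0$ depends only on $r$.*

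*(i) For every deterministic $F$ and every $L$ of rank $r$,*
$$\mathbb P\{d(\hat U,L)\le\hat R\}\ge1-C|\mathscr Q|e^{-c\delta^4N}.$$

*(ii) Suppose also that Assumption 1 and (3) hold, that $\delta$ is fixed, and that $\mathscr Q$ contains an asymptotically optimal weight. Then*
$$\hat R\le(1+4\delta+o_p(1))\,\varepsilon .$$

*(iii) Under Assumption 1 and (3), the solution of (2) computed for any $\Gamma'\succeq0$ with $\|\Gamma'-\Gamma\|_F\to0$ is asymptotically optimal for $\Gamma$.*

Part (i) requires no estimate of $\Sigma$ and no lower bound on the signal. Under the conditions of Theorem 2, no uniformly valid confidence ball can have radius at most $(1-\eta)\varepsilon$ with probability tending to one uniformly over $\mathcal P$. Its center would contradict that theorem.

Parts (ii) and (iii) give adaptation over any family of factor covariances that has an $o(1)$-net of cardinality $e^{o(N)}$ in Frobenius norm. One example is the family of stationary factors whose autocovariances obey a fixed geometric bound, provided that $\log^2T=o(N)$. For that family it suffices to discretize $O(\log T)$ lags to precision $1/T$. Confidence balls built from estimated risk appear, in the Gaussian sequence model, in Beran and Dümbgen (1998).

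## References

- Ammon, D., Hartl, T. and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.
- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.
- Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quant. Econ.* 12.
- Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *J. Econometrics* 235.
- Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* 26.
- Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41.
- Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.
- Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.
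- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
- Hong, D., Yang, F., Fessler, J. A. and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.* 5.
- Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98.
- Li, Z., Wang, Q. and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Statist.* 45.
- Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.
- Nolte, G., Meinecke, F. C., Ziehe, A. and Müller, K.-R. (2006). Identifying interactions in mixed and noisy complex systems. *Phys. Rev. E* 73.
- Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *J. Econometrics* 168.
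- Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50.
- Zhao, D. and Chen, J. (2026). Factor model estimation for high-dimensional time series with heteroskedastic noise. arXiv:2610.00766.
- Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

# Supplementary Material

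## A Summary

Section B derives the optimality condition for (2) and two bounds on the noise. Section C proves the upper bounds, Theorem 3 and Proposition 1. Section D uses the optimality condition to build a least favorable family and proves the lower bounds. Section E treats the examples.

We use the following standard facts, in which $g$ is a standard Gaussian vector.

- **(F1)** $\mathbb P\{|g^\top Ag-\operatorname{tr}A|>C(\|A\|_F\sqrt x+\|A\|x)\}\le2e^{-x}$ for $x>0$ (Rudelson and Vershynin, 2013). In particular, $\|g^\top Ag-\operatorname{tr}A\|_{L^4}\le C\|A\|_F$.
- **(F2)** For a polynomial $f$ and $p\ge2$, $\|f(g)-\mathbb Ef(g)\|_{L^p}\le C\sqrt p\,\big\|\|\nabla f(g)\|\big\|_{L^p}$ (Pisier, 1986).
- **(F3)** Among Euclidean balls of a given radius, a Gaussian law gives the most mass to the one centered at its mean (Anderson, 1955).
- **(F4)** $\mathbb P\{\chi^2_n<(1-\eta)n\}\le e^{-n\eta^2/4}$. The norm of an $n\times r$ standard Gaussian matrix exceeds $\sqrt n+\sqrt r+x$ with probability at most $e^{-x^2/2}$.
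- **(F5)** For laws $\Pi,\Pi'$ and an event $\mathcal A$, $\Pi(\mathcal A)\log\{1/\Pi'(\mathcal A)\}\le\mathrm{KL}(\Pi\|\Pi')+\log2$.

## B Three Useful Lemmas

The assumptions on $\mathcal K$ imply that $\mathcal K+\mathbb RI_T=\mathcal K$. They also imply that $\sum_it_iK_i\in\mathcal K$ whenever $K_i\in\mathcal K$ and $\sum_i|t_i|\le1$. In particular, $A\mathbf K\in\mathcal K_r$ whenever $\mathbf K\in\mathcal K_r$ and $\|A\|\le1$.

**Lemma 1.** *There exist $\mathbf K_*\in\mathcal K_r$ and positive semidefinite $r\times r$ matrices $B$ and $M$ such that*
$$B\mathbf K_*+N\mathbf Q_*D=M\Gamma,\qquad \|B\|_F=h(\mathbf Q_*),\qquad \operatorname{tr}M=\varepsilon^2. \tag{5}$$
*Consequently $N\|\mathbf Q_*\|\le\varepsilon^2+h(\mathbf Q_*)/2$. If $\varepsilon\le1$, the weight $\mathbf Q_*$ has $\nu\le3\varepsilon$.*

*Proof.* Since $\langle\mathbf Q,S\mathbf K\rangle=\langle\operatorname{PTr}(\mathbf Q\mathbf K^\top),S\rangle$, the function $h$ is the support function of the compact set
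$$\mathcal S=\{S\mathbf K:\ \|S\|_F\le1,\ \mathbf K\in\mathcal K_r\}.$$

We first show that $\mathcal S$ is convex. Given a convex combination $p_1S_1\mathbf K_1+p_2S_2\mathbf K_2$, take a polar decomposition
$$[\sqrt{p_1}S_1,\ \sqrt{p_2}S_2]=S\,[R_1,R_2],\qquad S\succeq0,\quad \|S\|_F\le1,\quad \|[R_1,R_2]\|\le1 .$$
The combination equals $S\mathbf K$ with $\mathbf K=\sum_i\sqrt{p_i}R_i\mathbf K_i$. We have $\|\mathbf K\|^2\le\sum_ip_i\|\mathbf K_i\|^2\le1/4$. For $\|a\|,\|b\|\le1$,
$$\mathbf K[a,b]=\sum_i\sqrt{p_i}\,\mathbf K_i[R_i^\top a,b]\in\mathcal K,$$
because $\sum_i\sqrt{p_i}\|R_i^\top a\|\le1$ by Cauchy–Schwarz. Thus $\mathcal S$ is convex, and each of its elements has a representation with $S\succeq0$.

The subgradients of $h$ at $\mathbf Q_*$ are therefore the elements $S\mathbf K_*\in\mathcal S$ with $\langle\operatorname{PTr}(\mathbf Q_*\mathbf K_*^\top),S\rangle=h(\mathbf Q_*)$. For one of them, the Lagrange condition for (2) is the first identity in (5), with $B=h(\mathbf Q_*)S$ and some multiplier $M$. The equality case of Cauchy–Schwarz gives $\operatorname{PTr}(\mathbf Q_*\mathbf K_*^\top)=B$ and $\|B\|_F=h(\mathbf Q_*)$. Both statements also hold when $h(\mathbf Q_*)=0$.

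Multiply the Lagrange condition on the right by $\mathbf Q_*^\top$ and take partial traces. This gives
$$M=B^2+N\operatorname{PTr}(\mathbf Q_*D\mathbf Q_*^\top),$$
so $M\succeq0$ and $\operatorname{tr}M=\varepsilon^2$.

Finally, $N\mathbf Q_*=(M\Gamma-B\mathbf K_*)D^{-1}$ gives the bound on $N\|\mathbf Q_*\|$. The bound on $\nu$ follows because $h(\mathbf Q_*)+\sqrt N\|\mathbf Q_*\|_F\le\sqrt2\,\varepsilon$. ∎

In the next two lemmas, $F$ is deterministic, $L$ has rank $r$, and $\mathbf Q\ne0$ is any weight. Define
$$\|V\|_X^2=\nu^2\|V\|_F^2+N\|Z(V)\|_F^2,\qquad \Phi(V)=\|P_\perp XZ(V)\|_F=\|P_\perp EZ(V)\|_F .$$
Let $\Pi_F$ project onto the span of the $r^3$ vectors $Q_{kj}f_l$, where $f_l$ is the $l$th column of $F$. Put
$$\tau=\max_{k,j}\ \max\Big\{1,\ \frac{\|EQ_{kj}E^\top\|}{\nu},\ \frac{\sqrt N\|EQ_{kj}\|}{\nu},\ \frac{\sqrt N\|EQ_{kj}^\top\|}{\nu},\ \frac{\|E\Pi_F\|}{\sqrt N}\Big\}.$$

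**Lemma 2.** *For $t\ge1$, $\mathbb P(\tau>Ct)\le Ce^{-tN}$. Hence $\|\tau\|_{L^p}\le C(1+p/N)$ for $p\ge1$. Moreover, for all $V$,*
$$\|E\,\mathbf Q(E^\top V)\|_F+\sqrt N\|\mathbf Q(E^\top V)\|_F\le C\tau\nu\|V\|_F, \tag{6}$$
$$\|EZ(V)\|_F\le C\tau^2\|V\|_X. \tag{7}$$

*Proof.* Write $\operatorname{vec}E^\top=\Sigma^{1/2}g$. For unit vectors $a,b$ and a fixed $T\times T$ matrix $A$,
$$a^\top EAE^\top b=g^\top\Sigma^{1/2}(ab^\top\otimes A)\Sigma^{1/2}g .$$
Apply (F1) and take a union bound over two $1/4$-nets of the sphere. With probability at least $1-2e^{-tN}$,
$$\|EAE^\top-\mathbb E\,EAE^\top\|\le Ct(\sqrt N\|A\|_F+N\|A\|).$$

First take $A=Q_{kj}$. The mean of $a^\top EAE^\top b$ is $\langle Q_{kj},\Sigma[a,b]\rangle$. This is at most $2h(\mathbf Q)$ in absolute value, because the block matrix whose only nonzero block is $\Sigma[a,b]/2$, in position $(k,j)$, lies in $\mathcal K_r$.

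Next take $A=Q_{kj}Q_{kj}^\top$, $Q_{kj}^\top Q_{kj}$ and $\Pi_F$, and use $\|\mathbb E\,EAE^\top\|\le\operatorname{tr}A$ for $A\succeq0$. This proves the tail bound, and integration gives the moment bound.

Inequality (6) follows from the definition of $\tau$. For (7), write
$$Z(V)=\mathbf Q(FL^\top V)+\mathbf Q(E^\top V).$$
The columns of the first term lie in the range of $\Pi_F$. By (6), $\sqrt N\|\mathbf Q(FL^\top V)\|_F\le C\tau\|V\|_X$. Multiplying both terms by $E$ gives (7). ∎

The next lemma identifies the sharp constant.

**Lemma 3.** *Let $0<x\le1$. With probability at least $1-Ce^{-cx^2N}$, we have $\tau\le C$ and*
$$\Phi(V)^2\le s(V)^2+x\|V\|_X^2\qquad\text{for all }V\text{ with }PV=V\text{ and }\|V\|\le1 .$$

*Proof.* Put $\Psi(V)=\sqrt N\|Z(V)\|_F$.

*The mean.* Fix such a $V$, and let $\mathcal B=\mathbb E\,P_\perp EZ(V)$. Let $W$ be an $N\times r$ matrix whose nonzero columns form an orthonormal basis of the range of $\mathcal B$. Since $W^\top V=0$,
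$$\mathbf K:=W^\top\Sigma V=W^\top(\Sigma-I/2)V\in\mathcal K_r .$$
Also $\mathcal B^\top W=\operatorname{PTr}(\mathbf Q\mathbf K^\top)$. Hence $\|\mathcal B\|_F\le h(\mathbf Q)$.

Let $z$ be a column of $Z(V)$, and let $a$ range over an orthonormal basis of the range of $P_\perp$. Put $C_a=\operatorname{Cov}(E^\top a,z)$. The formula for Gaussian fourth moments gives
$$\operatorname{Var}(a^\top Ez)=\mathbb E\,z^\top\Sigma[a,a]z+\operatorname{tr}(C_a^2)\le\mathbb E\|z\|^2+\|C_a\|_F^2 .$$
If $z-\mathbb Ez=Ag$, then $\sum_a\|C_a\|_F^2\le\|\Sigma^{1/2}A^\top\|_F^2\le\mathbb E\|z\|^2$. Summing over the $N-r$ vectors $a$ and over the columns gives
$$\mathbb E\Phi(V)^2\le h(\mathbf Q)^2+\mathbb E\Psi(V)^2. \tag{8}$$

*Concentration.* Give the $r^2$-dimensional space $\{V:PV=V\}$ the deterministic Hilbert norm
$$\|V\|_\circ^2=\nu^2\|V\|_F^2+N\|\mathbf Q(FL^\top V)\|_F^2 .$$
By (6), $\|V\|_\circ\le C\tau\|V\|_X$. Fix $V$ with $\|V\|_\circ\le2$. Then $\Phi(V)$ and $\Psi(V)$ are at most $C\tau$.

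Consider derivatives with respect to $E$ in a direction $\Delta$ with $\|\Delta\|_F=1$. The derivative of $EZ(V)$ is $\Delta Z(V)+E\,\mathbf Q(\Delta^\top V)$, which has Frobenius norm at most $C\tau/\sqrt N$. The derivative of $\sqrt NZ(V)$ has norm at most $\sqrt N\|\mathbf Q\|\|V\|_F\le2/\sqrt N$. As $\|\Sigma\|\le1$, the gradients of $\Phi^2$ and $\Psi^2$ with respect to $g$ have norm at most $C\tau^2/\sqrt N$.

Let $\Xi(V)$ be $\Phi(V)^2-\Psi(V)^2$ minus its mean. By (F2) and Lemma 2, $\|\Xi(V)\|_{L^p}\le C\sqrt{p/N}$ for $2\le p\le N$. Markov's inequality, with $p$ a small multiple of $y^2N$, gives
$$\mathbb P(|\Xi(V)|>y)\le Ce^{-cy^2N},\qquad 0<y\le1 .$$

The map $\Xi$ is a quadratic form in $V$. Apply the last bound to $V_i\pm V_j$ for an orthonormal basis $(V_i)$, and polarize. With probability at least $1-Ce^{-cy^2N}$, this gives $|\Xi(V)|\le Cy\|V\|_\circ^2$ for all $V$ in the space. Intersect with the event $\{\tau\le C\}$, take $y=cx$, and use (8). ∎

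## C Proofs of the Upper Bounds

### C.1 The Upper Bound in Theorem 1

Let $Y_k$ consist of the $k$th group of $T$ rows of $\mathbf YG^{-1/2}$, and put $S=[XY_1,\dots,XY_r]$. Then $SS^\top=X\tilde QX^\top$. Given $V$, put $w=G^{1/2}\operatorname{vec}V$. Then $\|w\|=\|V\|_X$, and $Y_kw$ is the $k$th column of $Z(V)$.

By (7), $\|P_\perp S\|\le C\tau^2$. Also $XZ(V)=S(I_r\otimes w)$, so $\sigma_r(XZ(V))\le\sigma_r(S)\|V\|_X$. Since $\tilde U$ holds the leading left singular vectors of $S$, we have $\|P_\perp\tilde U\|\le\|P_\perp S\|/\sigma_r(S)$. Thus, for every weight and every $V\ne0$,
$$d(\tilde U,L)\le\frac{C\tau^2\|V\|_X}{\sigma_r(XZ(V))}. \tag{9}$$

Take $V_0=L(L^\top L)^{-1}$ and $Z_0=Z(V_0)=\mathbf Q(F+E^\top V_0)$. Since $\|V_0\|\le1$, the vector $\operatorname{vec}Z_0$ is centered Gaussian with covariance at most $\mathbf QD\mathbf Q^\top$. Moreover, $\mathbb EZ_0^\top F=\operatorname{PTr}(\mathbf Q\Gamma)$.

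Each entry of $Z_0^\top F$ has the form $(A_1g)^\top A_2g$, with $\|A_1\|_F^2\le\operatorname{tr}(\mathbf QD\mathbf Q^\top)$ and $\|A_2\|^2\le\|\Gamma\|$. By (F1),
$$\big\|\,\|Z_0^\top F-\operatorname{PTr}(\mathbf Q\Gamma)\|\,\big\|_{L^4}^2\le C\|\Gamma\|\operatorname{tr}(\mathbf QD\mathbf Q^\top). \tag{10}$$
In addition, $\sigma_r(L)\ge1$ and (7) give, for every $V$,
$$\sigma_r(XZ(V))\ge\sigma_r(Z(V)^\top F)-C\tau^2\|V\|_X. \tag{11}$$

Combine (9) and (11) with the trivial bound $d\le\sqrt r$. This shows that
$$d(\tilde U,L)\le C\tau^2\|V_0\|_X\qquad\text{whenever }\|Z_0^\top F-I\|\le\tfrac12 . \tag{12}$$
Otherwise, $d(\tilde U,L)\le2\sqrt r\,\|Z_0^\top F-I\|$.

Now let $\mathbf Q=\mathbf Q_*$. We may assume that $\varepsilon\le1$. By Lemma 1 and the equivalence of Gaussian moments, $\|V_0\|_X$ has $L^8$ norm at most $C\varepsilon$. Lemma 2, applied conditionally on $F$, and (10) then give
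$$\|d(\tilde U,L)\|_{L^4}^2\le C(1+\|\Gamma\|/N)\,\varepsilon^2. \tag{13}$$
∎

### C.2 Proof of Theorem 3

*Part (i).* By a union bound, it suffices to treat one weight. Work on the event of Lemma 3 with $x=\delta^2/r$, and assume that $\hat\varepsilon<\infty$. Let $V=\tilde UO$ be the minimizer, and put $\hat\sigma=\sigma_r(XZ(V))$.

Every $V'$ with $\|V'\|\le1$ satisfies $\|V'\|_X\le\sqrt r\,\nu+s(V')$. Hence Lemma 3 gives
$$\Phi(PV)\le(1+\delta)s(PV)+\delta\nu .$$
Now $Z(V)-Z(PV)=\mathbf Q(E^\top P_\perp V)$ and $\|P_\perp V\|_F\le d(\tilde U,L)$. By (6),
$$\Phi(V)\le(1+\delta)s(V)+\delta\nu+C\nu\,d(\tilde U,L).$$

The definition of $\hat\varepsilon$ gives $\nu/\hat\sigma\le\hat\varepsilon/\delta$, and (9) gives $d(\tilde U,L)\le C\hat\varepsilon/\delta$. Since $\hat U$ spans the range of $XZ(V)$,
$$d(\hat U,L)\le\Phi(V)/\hat\sigma\le\hat\varepsilon+C\hat\varepsilon^2/\delta^2 .$$
This is at most $\hat R$ when $\delta\le1/C$.

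*Part (ii).* It suffices to bound $\hat\varepsilon$ for a weight satisfying (4). Such a weight eventually has $\nu\le3\varepsilon$.

The variable $N\|Z_0\|_F^2$ has mean at most $N\operatorname{tr}(\mathbf QD\mathbf Q^\top)$. Its variance is at most
$$2N^2\|D\|\|\mathbf Q\|^2\operatorname{tr}(\mathbf QD\mathbf Q^\top)=O(\varepsilon^4/N).$$
Together with (10) and (12), this gives
$$s(V_0)\le(1+o_p(1))\varepsilon,\qquad Z_0^\top F=I+o_p(1),\qquad d(\tilde U,L)=O_p(\varepsilon). \tag{14}$$

Put $V_1=\tilde U(U^\top\tilde U)^{-1}U^\top V_0$, which is defined with probability tending to one. Then $PV_1=V_0$ and $\|V_1-V_0\|_F=O_p(\varepsilon)$. Hence
$$Z(V_1)-Z_0=\mathbf Q(E^\top(V_1-V_0)),$$
and (6) gives $s(V_1)\le(1+o_p(1))\varepsilon$.

Since $\mathbb E\|EQ_{kj}^\top f_l\|^2\le N\|\Gamma\|\|\mathbf Q\|_F^2=O(\varepsilon^2)$, we also have $(Z(V_1)-Z_0)^\top F=O_p(\varepsilon^2)$. By (11), $\sigma_r(XZ(V_1))\ge1-o_p(1)$.

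Finally, $V_1/\max(1,\|V_1\|)$ is a candidate in Step 2, and $\|V_1\|\le1+o_p(1)$. Therefore $\hat\varepsilon\le(1+4\delta+o_p(1))\varepsilon$. The same bound holds for $\hat R$ because $\varepsilon\to0$.

*Part (iii).* Let $\varepsilon'$ and $\mathbf Q'$ be the value and the solution of (2) for $\Gamma'$. Every entry of $\operatorname{PTr}\{\mathbf Q(\Gamma'-\Gamma)\}$ is at most $\|\mathbf Q\|_F\|\Gamma'-\Gamma\|_F$ in absolute value. Hence $A:=\operatorname{PTr}(\mathbf Q_*\Gamma')\to I$.

The weight $A^{-1}\mathbf Q_*$ is feasible for $\Gamma'$, and $h(A^{-1}\mathbf Q_*)\le\|A^{-1}\|h(\mathbf Q_*)$. Also, $I+\Gamma'$ lies between $(1-o(1))D$ and $(1+o(1))D$. Thus $\varepsilon'\le(1+o(1))\varepsilon$. The same two comparisons give the first two conditions in (4) for $\mathbf Q'$. Lemma 1, applied to $\Gamma'$, gives the third. ∎

### C.3 Proof of Proposition 1

Write $L=\ell u$ with $\|u\|=1$ and $\ell\ge1$, and write $F=f$. By (4) and (F1), $f^\top Qf=1+o_p(1)$. By Lemma 2,
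$$\|XQX^\top-\ell^2(f^\top Qf)uu^\top\|\le2\ell\|EQf\|+\|EQE^\top\|=O_p(\ell\varepsilon).$$
By Weyl's inequality, the leading eigenvalue is $\hat\mu=\ell^2(1+o_p(1))$. Applying $P_\perp$ to the eigenvector equation first gives $d(\hat u,L)=O_p(\varepsilon)$. Together with (6), it then gives
$$\hat\mu\,d(\hat u,L)=\Phi(\hat u)\le\Phi(u)+C\tau\nu\,d(\hat u,L)=\ell\,\Phi(V_0)+O_p(\varepsilon^2).$$
By (14) and Lemma 3, with $x$ arbitrarily small, $\Phi(V_0)\le(1+o_p(1))\varepsilon$. ∎

### C.4 The Upper Bound in Theorem 2

Use the weight $\mathbf Q_*$, and fix $\delta\le\min(\delta_0,1/5)$ and $t>2$. Let $\check U=\hat U$ if $d(\hat U,\tilde U)\le t\varepsilon$, and let $\check U=\tilde U$ otherwise.

By Theorem 3, the event $\{d(\hat U,L)\le(1+5\delta)\varepsilon\}$ has probability tending to one uniformly. On this event, either $\check U=\hat U$ or $d(\tilde U,L)>(t-2)\varepsilon$. On its complement, $d(\check U,L)\le d(\tilde U,L)+t\varepsilon$. By (13) and Cauchy–Schwarz,
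$$\sup_{\mathcal P}\mathbb E\,d(\check U,L)^2/\varepsilon^2\le(1+5\delta)^2+C/(t-2)^2+o(1).$$
Let $t\to\infty$ and $\delta\to0$. ∎

## D Proofs of the Lower Bounds

Fix $\kappa>0$. With the matrices of Lemma 1, define
$$\bar B=B+\kappa\varepsilon I_r,\qquad \Theta=\bar B^{-1}M,\qquad \mathbf K=\bar B^{-1}B\mathbf K_*\in\mathcal K_r .$$
Then (5) gives
$$\mathbf R:=\Theta\Gamma-\mathbf K=N\bar B^{-1}\mathbf Q_*D,\qquad \|\Theta\|\le\frac\varepsilon\kappa,\qquad \|\mathbf K\|\le\frac{\|B\mathbf K_*\|}{\kappa\varepsilon}\le\frac1{2\kappa}. \tag{15}$$
The matrix $\Theta$ will perturb the loadings. The noise cancels the part $\mathbf K$ of the resulting change in covariance, and leaves only $\mathbf R$ visible.

**Lemma 4.** *Let $\eta\in(0,1)$ and $\omega\in(0,1/20]$. Suppose that $\|\Theta\|,\|\mathbf K\|\le\omega$ and that $N$ is sufficiently large in terms of $r,\eta,\omega$. Put $\sigma^2=1-8\omega$ and $n=N-r$. There are a prior on $\mathcal P$ and a statistic $\xi$ with the following properties.*

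*The statistic $\xi$ is the squared norm of a centered Gaussian vector with covariance at most $\sigma^{-2}N\mathbf Q_*D\mathbf Q_*^\top$. Every estimator satisfies*
$$d(\hat U,L)^2\ge\min\Big\{\omega^2,\ \frac{(1-\omega)^2(1-\eta)\sigma^2(n/N)\,\varepsilon^4}{(h(\mathbf Q_*)+\kappa\sqrt r\,\varepsilon)^2+\xi}\Big\} \tag{16}$$
*outside an event of probability at most*
$$\frac{2+32\omega^2N/\kappa^2}{n\eta^2/4-\log r}. \tag{17}$$

*Proof.*

**Step 1: an admissible family.** For $W\in\mathbb R^{n\times r}$ with $\|W\|\le1-\omega$, put
$$L_W=\begin{pmatrix}I_r\\W\Theta\end{pmatrix},\qquad \Sigma_W=\sigma^2I-\begin{pmatrix}0&\mathbf K^\top W^\top\\W\mathbf K&W\operatorname{sym}(\mathbf K\Theta^\top)W^\top\end{pmatrix}.$$
Clearly $\sigma_r(L_W)\ge1$. The subtracted matrix has norm at most $2\omega$, so $I/2\preceq\Sigma_W\preceq I$.

Split unit vectors as $a=(a_0,a_1)$ and $b=(b_0,b_1)$, with $a_0,b_0\in\mathbb R^r$. Evaluated at $[a,b]$, the subtracted matrix is
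$$\mathbf K[W^\top a_1,b_0]+\mathbf K[W^\top b_1,a_0]^\top+\tfrac12\mathbf K[W^\top a_1,\Theta^\top W^\top b_1]+\tfrac12\mathbf K[W^\top b_1,\Theta^\top W^\top a_1]^\top .$$
This is a combination of elements of $\mathcal K$ with total coefficient at most
$$(1-\omega)(\|a_1\|\|b_0\|+\|b_1\|\|a_0\|)+\omega\le1 .$$
Since $\mathcal K+\mathbb RI_T=\mathcal K$, we conclude that $(L_W,\Sigma_W)\in\mathcal P$.

**Step 2: comparison with a regression model.** Write $\operatorname{vec}X^\top=(y,x)$, where $y$ contains the first $r$ series. Put $D_\sigma=\sigma^2I+\Gamma$ and $\mathbf H=\mathbf RD_\sigma^{-1}$. The covariance of the data is
$$L_W\Gamma L_W^\top+\Sigma_W=\begin{pmatrix}D_\sigma&\mathbf R^\top W^\top\\W\mathbf R&\sigma^2I+W\operatorname{sym}(\mathbf R\Theta^\top)W^\top\end{pmatrix}.$$
Therefore $y\sim\mathcal N(0,D_\sigma)$ for every $W$, and
$$x\mid y\sim\mathcal N(W\mathbf Hy,\ \sigma^2I+W\mathbf JW^\top),$$
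where
$$\mathbf J=\operatorname{sym}(\mathbf R\Theta^\top)-\mathbf RD_\sigma^{-1}\mathbf R^\top=\operatorname{sym}\{\mathbf H(\sigma^2\Theta+\mathbf K)^\top\}.$$
The last equality uses $D_\sigma\Theta^\top-\mathbf R^\top=(\sigma^2\Theta+\mathbf K)^\top$.

Since $\sigma^2\ge1/2$, we have $\|\mathbf H\|\le\|\Theta\|+2\|\mathbf K\|\le3\omega$ and $\|DD_\sigma^{-1}\|\le\sigma^{-2}\le2$. By (15) and $N\|\mathbf Q_*\|_F^2\le\varepsilon^2$, we also have $\|\mathbf H\|_F^2\le4N/\kappa^2$. Hence
$$\|\mathbf J\|\le6\omega^2,\qquad \|\mathbf J\|_F^2\le16\omega^2N/\kappa^2 .$$

Let $\pi$ be the law under which $W$ has independent $\mathcal N(0,\sigma^2/N)$ entries. By (F4), $\pi(\|W\|\le1-\omega)\ge1/2$ for large $N$. Consider two joint laws of $(W,X)$.

- Under $\Pi$, draw $W$ from $\pi$ conditioned on $\|W\|\le1-\omega$, and draw $X$ from model (1) with parameters $(L_W,\Sigma_W)$. This defines the prior in the lemma.
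- Under $\Pi'$, draw $W\sim\pi$ and $y\sim\mathcal N(0,D_\sigma)$ independently, and draw $x\sim\mathcal N(W\mathbf Hy,\sigma^2I)$.

For symmetric $\Delta$ with $\|\Delta\|\le1/2$, we have $\mathrm{KL}\{\mathcal N(0,I+\Delta)\,\|\,\mathcal N(0,I)\}\le\|\Delta\|_F^2/2$. Apply this with $\Delta=W\mathbf JW^\top/\sigma^2$. The chain rule gives
$$\mathrm{KL}(\Pi\|\Pi')\le\log2+32\omega^2N/\kappa^2. \tag{18}$$

**Step 3: the regression model.** Define $Y\in\mathbb R^{T\times r}$ by $\operatorname{vec}Y=\mathbf Hy$. Under $\Pi'$, the $i$th series in $x$ equals $Yw_i$ plus white noise of variance $\sigma^2$, where $w_i^\top$ is the $i$th row of $W$. Given the data, the rows of $W\Theta$ are therefore independent Gaussian vectors with covariance $\sigma^2\Omega/N$, where
$$\Omega=\Theta^\top(I+Y^\top Y/N)^{-1}\Theta=M(\bar B^2+\bar BY^\top Y\bar B/N)^{-1}M .$$

Put $\xi=\|Y\bar B\|_F^2/N$. This is the squared norm of $\sqrt N\mathbf Q_*DD_\sigma^{-1}y$, whose covariance is at most $\sigma^{-2}N\mathbf Q_*D\mathbf Q_*^\top$ under both laws. For $A\succ0$, Cauchy–Schwarz gives $(\operatorname{tr}M)^2\le\operatorname{tr}(MA^{-1}M)\operatorname{tr}A$. Hence
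$$\operatorname{tr}\Omega\ge\frac{\varepsilon^4}{\|\bar B\|_F^2+\xi}\ge\frac{\varepsilon^4}{(h(\mathbf Q_*)+\kappa\sqrt r\,\varepsilon)^2+\xi}. \tag{19}$$

For any estimator $\hat A$ of $W\Theta$, consider the event
$$\mathcal A=\big\{\|\hat A-W\Theta\|_F^2<(1-\eta)\sigma^2(n/N)\operatorname{tr}\Omega\big\}.$$
By (F3), its conditional probability given the data is largest when $\hat A$ is the posterior mean. The squared error is then a combination of $r$ independent $\chi^2_n$ variables, with coefficients equal to the eigenvalues of $\sigma^2\Omega/N$. By (F4), $\Pi'(\mathcal A)\le re^{-n\eta^2/4}$. By (F5) and (18), $\Pi(\mathcal A)$ is at most (17).

**Step 4: return to subspaces.** Given $\hat U$, define $\hat A$ by requiring that $\binom{I_r}{\hat A}$ span the range of $\hat U$. Set $\hat A=0$ if there is no such matrix. Write $A=W\Theta$, so that $\|A\|\le\omega$.

Suppose that $d(\hat U,L_W)\le\omega$. Then $\hat U\hat U^\top$ is within $2\omega$, in operator norm, of the projection onto the first $r$ coordinates. So the representation exists and $\|\hat A\|\le3\omega$. In this case,
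$$d(\hat U,L_W)=\big\|(I+AA^\top)^{-1/2}(\hat A-A)(I+\hat A^\top\hat A)^{-1/2}\big\|_F\ge(1-\omega)\|\hat A-A\|_F .$$
Together with (19), this proves (16) outside $\mathcal A$. ∎

### D.1 The Lower Bound in Theorem 1

Take $\omega=1/20$, $\eta=1/2$ and $\kappa=20\max(1,\varepsilon)$. By (15), Lemma 4 applies. The probability (17) is at most $1/4$ for $N\ge N_0$. Since $\mathbb E\xi\le2\varepsilon^2$, we have $\xi\le8\varepsilon^2$ with probability at least $3/4$. Thus, with probability at least $1/2$, (16) gives $d(\hat U,L)^2\ge c(\varepsilon^2\wedge1)$. ∎

### D.2 The Lower Bound in Theorem 2

We first show that
$$\|B\mathbf K_*\|=o(\varepsilon). \tag{20}$$
Under (b), this follows from (5), because $\|B\mathbf K_*\|\le\varepsilon^2\|\Gamma\|+N\|\mathbf Q_*\|\|D\|$.

Under (a), note that $r=\operatorname{tr}(\mathbf Q_*\Gamma)\le\varepsilon\|\Gamma\|\sqrt{rT/N}$. Hence $N=O(\varepsilon^2T)$, and in particular $T\to\infty$. By (5),
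$$\|B\mathbf K_*\|_F/\varepsilon\le\varepsilon\|\Gamma\|_F+\sqrt N\|D\|=o(\sqrt T).$$
Since $\|B\|\le\varepsilon$, each block of $B\mathbf K_*/\varepsilon$ lies in $\mathcal K$ and is therefore Toeplitz. Its Frobenius norm is $o(\sqrt T)$, so its coefficient at each fixed lag tends to zero. Its operator norm is at most the sum of the absolute values of its coefficients. That sum tends to zero by dominated convergence, which proves (20).

Now fix $\kappa,\eta,\omega$. By (15) and (20), Lemma 4 eventually applies, and (17) converges to $128\omega^2/(\kappa\eta)^2$. Lemma 1 gives $\operatorname{Var}\xi=O(\varepsilon^4/N)$, as in the proof of (14). Hence
$$\xi\le\sigma^{-2}\{\varepsilon^2-h(\mathbf Q_*)^2\}+o_p(\varepsilon^2).$$
The denominator in (16) is thus at most $\{\sigma^{-2}(1+\kappa\sqrt r)^2+o_p(1)\}\varepsilon^2$. Outside an event of probability $128\omega^2/(\kappa\eta)^2+o(1)$, every estimator satisfies
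$$\frac{d(\hat U,L)^2}{\varepsilon^2}\ge\frac{(1-\omega)^2(1-\eta)(1-8\omega)^2}{(1+\kappa\sqrt r)^2}-o(1).$$
Choose $\eta$ and $\kappa$ small, and then let $\omega\to0$. This proves the statement in probability, and hence $\liminf\mathfrak R/\varepsilon^2\ge1$. Section C.4 gives the matching upper bound. ∎

## E Proofs in Section 3

Suppose that $r=1$. For $\theta>0$ and $K\in\mathcal K_1$,
$$\theta=\langle Q_*,K\rangle+\langle Q_*D^{1/2},(\theta\Gamma-K)D^{-1/2}\rangle .$$
By Cauchy–Schwarz,
$$\varepsilon^2\ge\frac{\theta^2}{1+N^{-1}\|(\theta\Gamma-K)D^{-1/2}\|_F^2}. \tag{21}$$

### E.1 Proof of Corollary 1

*Part (i).* Constants may depend on $\phi$ and $\rho$. Note that $\|\Gamma\|\le C\lambda^2$. If $\phi\le\rho$, take $\theta=c/\lambda^2$ and $K=\theta\Gamma$ in (21). This gives $\varepsilon\ge c$.

If $\phi>\rho$, let $k$ be the smallest integer with $\rho^{2k}\le N/T$. Then $k=O(\log T)$. Let $Q$ equal $\{2(T-k)\lambda^2\phi^k\}^{-1}$ on its two $k$th diagonals and zero elsewhere. This weight is feasible, and it gives
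$$\varepsilon^2\le\frac{\rho^{2k}+CN/T}{\lambda^4\phi^{2k}}\le C\lambda^{-4}(\rho/\phi)^{2k}.$$

Conversely, put $\theta=c\lambda^{-2}(\rho/\phi)^k$, and let $K$ be $\theta\Gamma$ truncated to lags at most $k$. For small $c$, we have $K\in\mathcal K_1$ and $\|\theta\Gamma-K\|_F^2\le CT\rho^{2k}\le CN$. So (21) gives a matching lower bound. Finally, $(\rho/\phi)^{2k}\asymp(N/T)^{1-\log\phi/\log\rho}$, and Theorem 1 completes the proof.

*Part (ii).* We have $m\to\infty$ and $m=o(T)$. Put $\theta=A\lambda^{-2}m^{\alpha-\beta}$. Let $K$ and $R$ be the symmetric Toeplitz matrices with lag-$k$ entries
$$\min(\theta\lambda^2\gamma_k,a_k)\qquad\text{and}\qquad(\theta\lambda^2\gamma_k-a_k)_+ .$$
Then $K+R=\theta\Gamma$, and both matrices have norm $O(m^{\alpha-\beta})=o(1)$. Hence $K\in\mathcal K_1$ eventually. The matrix $R$ has zero diagonal, and $K$ attains the bound $a_k$ wherever $R$ is positive. So $h(R)=\langle R,K\rangle$.

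Approximating sums by integrals and using the definition of $m$, we obtain
$$\langle R,K\rangle\sim2TA^2m^{1-2\beta}\int_1^\infty(x^{-\alpha}-x^{-\beta})x^{-\beta}\,dx=N,$$
$$\|R\|_F^2\sim2TA^2m^{1-2\beta}\int_1^\infty(x^{-\alpha}-x^{-\beta})^2\,dx=\zeta N,\qquad \zeta=\frac{2(\beta-\alpha)}{2\alpha-1}.$$
It follows that $\theta\langle R,\Gamma\rangle\sim(1+\zeta)N$.

Since $\|D-I\|\to0$, the feasible weight $Q=R/\langle R,\Gamma\rangle$ has objective value asymptotic to $\theta^2/(1+\zeta)$. The lower bound (21) is asymptotic to the same quantity. Also $N\|Q\|=O(\theta\|R\|)=o(\varepsilon)$, so $Q$ satisfies (4). As $1+\zeta=(2\beta-1)/(2\alpha-1)$, Theorem 2(a) gives the result. ∎

### E.2 Proof of Corollary 2

Suppose that $\mathcal I$ is invertible. The weight $\mathbf Q=\mathcal I^{-1}\Gamma^a$ has skew-symmetric blocks, so $h(\mathbf Q)=0$ and $\operatorname{PTr}(\mathbf Q\Gamma)=I$. Hence
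$$\varepsilon^2\le\|D\|\,N\operatorname{tr}(\mathcal I^{-1}). \tag{22}$$

For the converse, note that $\Gamma-\Gamma^a$ has symmetric blocks and norm at most $r\|\Gamma\|$. So it lies in $2r\|\Gamma\|\mathcal K_r$. For every $r\times r$ matrix $S\succeq0$,
$$\operatorname{tr}S=\langle\mathbf Q_*,S\Gamma\rangle\le2r\|\Gamma\|\,\varepsilon\operatorname{tr}S+\|\mathbf Q_*\|_F\{\operatorname{tr}(S\mathcal IS)\}^{1/2}.$$
Suppose that $\varepsilon\to0$. Taking $S$ to be the projection onto the null space of $\mathcal I$ shows that $\mathcal I$ is eventually invertible. Taking $S=\mathcal I^{-1}$ then gives
$$\varepsilon^2-h(\mathbf Q_*)^2\ge N\|\mathbf Q_*\|_F^2\ge(1-o(1))N\operatorname{tr}(\mathcal I^{-1}). \tag{23}$$
Theorem 1, (22) and (23) prove the first claim.

If also $\|\Gamma\|\to0$, then (22) and (23) give $\varepsilon^2\sim N\operatorname{tr}(\mathcal I^{-1})$ and $h(\mathbf Q_*)=o(\varepsilon)$. By Lemma 1, $N\|\mathbf Q_*\|=o(\varepsilon)$, so Theorem 2(b) applies. ∎

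### E.3 Proof of Corollary 3

Let $\Pi_N$ project onto the leading $N\wedge T$ eigenvectors of $\Gamma$. The weight $Q=\Pi_N/(N\bar\mu)$ is feasible. It has $h(Q)\le1/(2\bar\mu)$ and $N\operatorname{tr}(QDQ^\top)\le(1+\bar\mu)/\bar\mu^2$.

In the other direction, take $\theta=1/(2\bar\mu)$ and $K=\theta\Gamma(I-\Pi_N)$ in (21). Since $\mu_{N+1}\le\bar\mu$, we have $\|K\|\le1/2$. Also $\|(\theta\Gamma-K)D^{-1/2}\|_F^2\le\theta^2N\bar\mu$. Therefore
$$\frac1{4\bar\mu^2+\bar\mu}\le\varepsilon^2\le\frac{5/4+\bar\mu}{\bar\mu^2}.$$
So $\varepsilon\to0$ if and only if $\bar\mu\to\infty$, and Theorem 1 completes the proof. ∎
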